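# The Optimal Trade-off between Redundancy and Rounds in Distributed Learning under Random Byzantine Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed learning (DL) with $N$ devices, of which a fraction $\alpha<1/2$, redrawn at random in every round, is Byzantine. Li, Xiao and Skoglund showed that replicating the training data reduces the solution error in this model, but their error bound vanishes only when every device holds the whole dataset. We determine what replication is worth. Consider an $L$-smooth non-convex loss with initial gap $\Delta$, split into $N$ subsets of heterogeneity $\beta$ that are replicated $d$ times. For every fixed $\alpha$, the minimax number of rounds needed to reach gradient norm $\varepsilon$ is
$$
\Theta\!\left(\frac{L\Delta}{\varepsilon^2}\left(1+\frac{\log(2+\min\{N,\beta/\varepsilon\})}{d\,I}\right)\right),\qquad I=\tfrac12\log\frac1{4\alpha(1-\alpha)} .
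$$
The constants are independent of $\alpha$ once $\min\{N,\beta/\varepsilon\}$ is large. The main step is a lower bound that holds for every data allocation, every linear or nonlinear gradient code and every randomized interactive protocol. Thus logarithmic redundancy is necessary and sufficient for training at the attack-free speed. If each subset has an $\ell$-smooth loss, then $\ell/L$ joins the minimum, and the bound remains tight. If these losses are also convex, we attain Nesterov's accelerated rate without redundancy, with a multiplicative overhead independent of $N$, $\beta$ and $\varepsilon$.

## I. Introduction

In DL, a server trains a model from gradients computed by many devices. Faulty or compromised devices, called Byzantine, may return arbitrary messages. Defenses against them fall into two categories.

The first category replaces averaging by a robust aggregation rule [2], [3]. When the Byzantine devices are fixed and the data are heterogeneous, a positive solution error is unavoidable, and its order is known [4], [5]. The complexity of reaching that error, including acceleration, is studied in [6], [7]. Identities that change a limited number of times are treated in [8] for homogeneous data.

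The second category allocates the data redundantly and uses gradient coding [9]. DRACO [10] recovers the exact gradient with replication $2\alpha N+1$. DETOX [11] uses smaller groups, takes a majority vote in each, and aggregates the votes robustly.

Li, Xiao and Skoglund [1] combine robust aggregation with stochastic gradient coding [12] in a model where the Byzantine identities are independent across iterations. For heterogeneous data, their bound on the asymptotic error decreases with the redundancy and reaches zero only at full replication. The later method [13], which also allows arbitrary identities, has a residual error term as well. These results leave open how much redundancy a given accuracy and speed require, and whether a better code could do with less.

We answer this question in the model of [1]. It is elementary that repeating every query sufficiently often removes the solution error there. What has to be determined is the unavoidable cost. Our contributions are as follows.

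1. We prove that no allocation, code or protocol can make the product of redundancy and slowdown smaller than order $\log(\min\{N,\beta/\varepsilon,\ell/L\})/I$ (Theorem 2). If the identities persist for $\tau$ rounds, the bound is multiplied by $\tau$.
2. We give a method that matches this bound and sends one coded gradient per device per round (Theorem 1). Together, the two theorems determine the minimax complexity (Corollary 1).
3. For smooth convex losses, we build an exactly unbiased gradient estimator from the corrupted messages. It gives the accelerated rate with a constant overhead (Theorem 3).

The relation to the closest earlier work is as follows.

1. Lower bounds for gradient codes, such as [9], [10], [14], concern the recovery of one gradient. They do not limit training, because a protocol may tolerate an error and correct it later. Theorem 2 concerns the whole training process.
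2. Simulating an arbitrary protocol on a noisy star network has a nearly logarithmic cost [15], [16]. That obstruction uses tasks in which every party's input matters. Our bound also holds when $N\gg(\beta/\varepsilon)^2$, where losing a random $\alpha$-fraction of the messages would be harmless.
3. Several tools are borrowed. The hard losses adapt the random chain functions of [17], [18]. Algorithm 1 combines group voting [10], [11], centered clipping [3] and clipped gradient tracking [19]. Algorithm 2 uses norm trimming [20], randomized telescoping [21] (brought to Byzantine learning in [8]), a binary tree of gradient differences [22], and the absorption of variance by Bregman divergences [23]. To our knowledge, the attack behind Theorem 2, the resulting trade-off and the guarantee of Theorem 3 are new.

Section II states the model, Section III describes the method, Section IV contains the analysis, and Section V concludes. The lemmas are proved in the appendices.

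## II. Problem Model

The training data consist of $M\ge N$ subsets with differentiable losses $f_k:\mathbb R^D\to\mathbb R$. Starting from $\mathbf x^0$, the server wants to minimize
$$
F(\mathbf x)=\frac1M\sum_{k=1}^M f_k(\mathbf x).
$$
This is the objective of [1] divided by $M$. Before training, each device receives at most $r$ subsets. The *redundancy* is $d=Nr/M$. We assume that $d$ is an integer dividing $N$, that $0<\alpha<1/2$, and that $\alpha N$ is an integer. The case $d=1$ is an allocation without redundancy.

In each round, the server sends at most $Q$ query points and any other messages it wishes. Each honest device evaluates the losses and gradients of its subsets at these points. It may return *any* function of all its evaluations so far and of the server's messages. The server may be randomized, and it learns about the losses only from the devices.

The Byzantine set $\mathcal B^t$ of round $t$ is a uniformly random set of $\alpha N$ devices, independent of the past. The adversary knows the losses, the protocol, the past and $\mathcal B^t$, and it chooses the messages of $\mathcal B^t$. It does not know future identities or future coins of the server.

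For the lower bound, we also consider *persistence $\tau$*. Here the set is redrawn only at the start of each *epoch* of $\tau$ rounds. Unless stated otherwise, $\tau=Q=1$, as in [1].

We write
$$
\gamma=1-2\alpha,\qquad I=-\tfrac12\log(1-\gamma^2)\ge\gamma^2/2 .
$$
Logarithms are natural. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

## III. The Proposed Method: Voted Coded Aggregation

We use the fractional repetition allocation [9]. The devices form $n=N/d$ groups of size $d$. The members of a group share $r$ subsets, and different groups have disjoint subsets. Let $\bar f_g$ be the average loss of group $g$, so that $F=\frac1n\sum_g\bar f_g$. An honest member of group $g$ answers a query $\mathbf x$ with the coded gradient $\nabla\bar f_g(\mathbf x)$.

The procedure $\mathrm{Vote}(\mathbf x,p)$ broadcasts $\mathbf x$ for $\lceil\log(1/p)/(dI)\rceil$ rounds. For each group, it returns the vector that forms a strict majority of that group's messages, or $\mathbf 0$ if there is none. A vote is *wrong* if it differs from $\nabla\bar f_g(\mathbf x)$.

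The parameters $L,\Delta,\beta,\ell,R$ used below are defined in Section IV.

### A. Non-Convex Losses

**Algorithm 1.** Set $s=\varepsilon/(12L)$ and $S=\lceil288L\Delta/\varepsilon^2\rceil$. For $t=0,\dots,S-1$, call $\mathrm{Vote}(\mathbf x^t,p)$, aggregate the votes into $\hat{\mathbf g}^t$, and set
$$
\mathbf x^{t+1}=\mathbf x^t-s\,\hat{\mathbf g}^t/\|\hat{\mathbf g}^t\|,
$$
with no move if $\hat{\mathbf g}^t=\mathbf 0$. Output one of $\mathbf x^0,\dots,\mathbf x^{S-1}$ uniformly at random. Use Rule A, B or C according to whether $N$, $\beta/\varepsilon$ or $\ell/L$ is the smallest.

- **Rule A.** Take $p=1/(4n)$ and average the votes.
- **Rule B.** Take $p=\min\{1/8,\varepsilon/(384\beta)\}$. Let $\mathbf c$ be a vote that is within distance $2\beta$ of more than $n/2$ votes, or $\mathbf 0$ if there is none. Project all votes onto the ball of radius $4\beta$ around $\mathbf c$, and average.
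- **Rule C.** Take $p=L/(168\ell)$. Initialize vectors $\mathbf m_g$ by $\mathrm{Vote}(\mathbf x^0,1/(12n))$. In each iteration, replace $\mathbf m_g$ by the projection of the vote of group $g$ onto the ball of radius $2\ell s$ around $\mathbf m_g$. Then average the $\mathbf m_g$.

### B. Convex Losses

Acceleration amplifies bias, and suppressing the bias by repetition costs a factor that grows as $\varepsilon\to0$. We remove the bias entirely. The building block is an estimate of a gradient difference.

The procedure $\mathrm{Diff}(\mathbf x,\mathbf y,\delta,\zeta)$ makes passes $i=0,1,\dots$. Pass $i$ calls $\mathrm{Vote}$ at $\mathbf x$ and at $\mathbf y$ with $p=\delta^28^{-i}/2$, and subtracts the two votes of each group. It replaces the $\lfloor\delta n\rfloor$ longest differences by zero and averages the $n$ resulting vectors. It returns this average if its norm is at most $2^i\zeta$, and otherwise makes the next pass.

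**Algorithm 2.** Set $S=\lceil8\sqrt{LR^2/\varepsilon}\rceil$, $h=1/(2L)$, $b_t=h(t+1)/2$, $B_t=\sum_{u=0}^tb_u$ and $B_{-1}=0$. With the universal constant $C_1\ge1$ of (8), set
$$
\delta_j=\frac{L}{16C_1\ell}\,256^{-j},\qquad \zeta^2=\frac{\ell LR^2}{S+1},\qquad\zeta_t=\frac{\zeta}{t+1},\qquad [t]_j=2^j\lfloor t/2^j\rfloor .
$$
Let $\mathbf G_0$ be the average of $\mathrm{Vote}(\mathbf x^0,1/(12n))$, and let $\mathbf y^{-1}=\mathbf w^{-1}=\mathbf x^0$. For $t=0,\dots,S$:

1. Set $\mathbf x^t=(B_{t-1}\mathbf y^{t-1}+b_t\mathbf w^{t-1})/B_t$.
2. If $t\ge1$, let $2^j$ be the largest power of two dividing $t$, and store
$$\mathbf G_t=\mathbf G_{t-2^j}+\mathrm{Diff}(\mathbf x^t,\mathbf x^{t-2^j},\delta_j,\zeta_t).$$
3. For $j=0,1,\dots$, compute
$$\hat{\mathbf G}_{t,j}=\mathbf G_{[t]_j}+\mathrm{Diff}(\mathbf x^t,\mathbf x^{[t]_j},\delta_j,\zeta_t),$$
and only then toss a fair coin to decide whether to continue. If $J$ is the last level computed, set
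$$\hat{\mathbf g}^t=\hat{\mathbf G}_{t,0}+\sum_{j=1}^J2^j(\hat{\mathbf G}_{t,j}-\hat{\mathbf G}_{t,j-1}).$$
4. Set $\mathbf y^t=\mathbf x^t-h\hat{\mathbf g}^t$ and $\mathbf w^t=\mathbf w^{t-1}-b_t\hat{\mathbf g}^t$.

The output is $\mathbf y^S$.

## IV. Performance Analysis

**Assumption 1.** $\nabla F$ is $L$-Lipschitz, and $F(\mathbf x^0)-\inf F\le\Delta$.

**Assumption 2.** $\|\nabla f_k(\mathbf x)-\nabla F(\mathbf x)\|\le\beta$ for all $k$ and $\mathbf x$.

**Assumption 3.** Every $\nabla f_k$ is $\ell$-Lipschitz, where $\ell\ge L$.

We allow $\beta=\infty$ and $\ell=\infty$. The setting of [1] is $\ell=\infty$.

A protocol, together with its allocation, *solves the problem* if its output satisfies $\|\nabla F(\hat{\mathbf x})\|\le\varepsilon$ with probability at least $2/3$. This must hold in every dimension, for all losses satisfying Assumptions 1–3, and against every adversary. Let $T^*$ be the least number of rounds of such a protocol. Define
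$$
H=\min\Big\{N,\frac\beta\varepsilon,\frac\ell L\Big\},\qquad H_-=\min\Big\{N,\frac NM\cdot\frac\beta\varepsilon,\frac NM\cdot\frac\ell L\Big\}.
$$
These two quantities coincide when $M=N$.

### A. Upper Bound for Non-Convex Losses

**Lemma 1.** Given the past, each vote returned by $\mathrm{Vote}(\mathbf x,p)$ is wrong with probability at most $p$.

*Proof.* See Appendix A. ∎

**Theorem 1 (Convergence of Algorithm 1).** If $L\Delta\ge\varepsilon^2$, Algorithm 1 solves the problem in at most
$$
C\,\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\log(2+H)}{dI}\Big)+C\,\frac{\log N}{dI}
$$
rounds. The last term is needed only for Rule C.

*Proof.* The number of rounds follows from the choice of $p$. Put $\mathbf g^t=\nabla F(\mathbf x^t)$ and $e_t=\min\{\|\hat{\mathbf g}^t-\mathbf g^t\|,\|\mathbf g^t\|\}$. We first show that
$$
\mathbb E e_t\le\varepsilon/48+\tfrac14\mathbb E\|\mathbf g^t\|. \tag{1}
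$$

Under Rule A, all votes are correct with conditional probability at least $3/4$, which gives (1).

Under Rule B, at least $n/2$ votes are wrong with conditional probability at most $2p\le1/4$. Otherwise a center exists and is within $2\beta$ of a correct vote. The ball then contains every $\nabla\bar f_g(\mathbf x^t)$, so the error is at most $8\beta$ times the fraction of wrong votes. Since $8\beta p\le\varepsilon/48$, (1) follows.

Under Rule C, condition on a correct initialization, which has probability at least $11/12$. Let $W=\|\mathbf m_g-\nabla\bar f_g(\mathbf x^t)\|/(\ell s)$, measured after the update. The next value of $W$ is at most $(W-1)_+$ after a correct vote, and at most $W+3$ after a wrong one. Hence $Y=2^W-1$ becomes at most $Y/2$ or $8Y+7$, respectively. Since $p\le1/32$, its expectation becomes at most $\frac34\mathbb EY+7p$. By induction, $\mathbb EY\le28p$, and so $\mathbb EW\le42p$. Thus $\mathbb E\|\hat{\mathbf g}^t-\mathbf g^t\|\le42p\ell s=\varepsilon/48$.

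The inner product of $\mathbf g^t$ with the normalized direction is at least $\|\mathbf g^t\|-2e_t$. Smoothness therefore gives
$$
F(\mathbf x^{t+1})\le F(\mathbf x^t)-s\|\mathbf g^t\|+2se_t+Ls^2/2 .
$$
Summing and using (1), we obtain
$$
\frac1S\sum_{t<S}\mathbb E\|\mathbf g^t\|\le\frac{2\Delta}{sS}+\frac{\varepsilon}{12}+Ls\le\frac\varepsilon4 .
$$
By Markov's inequality, the failure probability is at most $1/4+1/12=1/3$. ∎

### B. Lower Bound for All Codes

The first lemma shows how an adversary that lies only occasionally, and does not know when it will next be able to lie, can hide a small bias perfectly.

**Lemma 2 (Hiding a bias).** Let $\alpha'=\alpha(1-\gamma/8)$ and $q\ge1$. There are a number $\rho\ge\frac{\gamma}{16}e^{-6qI}$ and laws $P_\theta$, $\theta\in\{\pm1\}$, of $(\sigma,y_1,\dots,y_q)\in\{\pm1\}^{q+1}$ such that:

1. $\mathbb E_\theta\sigma=\theta\rho$;
2. the law of $(y_1,\dots,y_q)$ does not depend on $\theta$;
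3. $P_\theta(y_i\ne\sigma\mid\sigma,y_1,\dots,y_{i-1})\le\alpha'$ for every $i$.

*Proof.* See Appendix B. ∎

The second lemma provides losses that force the server to learn many such biases, one after another. Write $\mathbf x=(\mathbf z_1,\dots,\mathbf z_K)$ with blocks $\mathbf z_j\in\mathbb R^{D_0}$, and let $\phi(\mathbf z)=\mathbf z/\sqrt{1+\|\mathbf z\|^2}$. Fix a nondecreasing $C^2$ function $\psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Given *shares* $\mathbf s_{kj}\in\mathbb R^{D_0}$, put $\psi_0=1$ and, for $1\le j\le K$,
$$
\mathbf v_j=\frac1M\sum_k\mathbf s_{kj},\quad a_j=\langle\mathbf v_j,\phi(\mathbf z_j)\rangle,\quad\psi_j=\psi(a_j),\quad w_j=\psi_{j-1}\prod_{l=j}^K(1-\psi_l).
$$
Define
$$
F=\frac\eta2\|\mathbf x\|^2-\sum_{j=1}^K\psi_{j-1}(2+a_j),\qquad f_k=F-\sum_{j=1}^Kw_j\langle\mathbf s_{kj}-\mathbf v_j,\phi(\mathbf z_j)\rangle. \tag{2}
$$
The average of the $f_k$ is $F$. We say that $\mathbf x$ *opens* block $j$ if $a_j(\mathbf x)>1/4$.

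**Lemma 3 (Hard losses).** There are universal constants $\eta,L_0,c_0>0$ with the following properties. Suppose that $7/8\le\|\mathbf v_j\|\le9/8$ and $\|\mathbf s_{kj}-\mathbf v_j\|\le A$ for all $k,j$. Then:

1. $\nabla F$ is $L_0$-Lipschitz, and $F(\mathbf 0)-\inf F\le4K$.
2. If $\mathbf x$ does not open block $K$, then $\|\nabla F(\mathbf x)\|\ge c_0$.
3. The gradient and the Hessian of $f_k-F$ have norm at most $CA$ everywhere.
4. If $\mathbf x$ opens no block $l\ge j$, then $f_k(\mathbf x)$ and $\nabla f_k(\mathbf x)$ are given by a formula involving only $\mathbf x$, the shares of the blocks before $j$, and $\mathbf s_{kj}$.

*Proof.* See Appendix C. ∎

**Theorem 2 (Lower bound).** Let $L\Delta\ge C\varepsilon^2$. Consider any allocation with at most $r$ subsets per device, any persistence $\tau$, and any protocol with $Q$ queries per round that solves the problem in $T$ rounds. Then $T\ge cL\Delta/\varepsilon^2$. If moreover
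$$
H_-\ge C\Big(\frac{\log(2Q\tau)}{\alpha\gamma^7}\Big)^3\quad\text{and}\quad\log H_-\ge96\,dI, \tag{3}
$$
then
$$
T\ge c\,\tau\,\frac{L\Delta}{\varepsilon^2}\cdot\frac{\log H_-}{dI}. \tag{4}
$$

*Proof.* Take $\mathbf x^0=\mathbf 0$. We prove (4) first. We construct random losses and an attack under which any faster protocol fails with probability greater than $1/3$. By averaging, it then fails on some fixed instance.

*Step 1: Parameters.* Set
$$
\kappa=\Big\lfloor\frac{\log H_-}{48dI}\Big\rfloor\ge2,\qquad m=\lceil128\log(20\kappa Q\tau^2)\rceil,\qquad n_0=\Big\lfloor\frac{\alpha\gamma N}{32d^2m}\Big\rfloor .
$$
Apply Lemma 2 with $q=2d\kappa$. This gives $\rho\ge\frac\gamma{16}H_-^{-1/4}$.

Since $I\ge\gamma^2/2$, both $d$ and $\kappa$ are at most $\gamma^{-2}\log H_-$. With (3), this gives $m\le C\log(2Q\tau)\log H_-$ and
$$
\frac{d^2m}{\alpha\gamma^3}\le C(\log H_-)^3H_-^{1/3}\le c_1H_-^{1/2}.
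$$
Here $c_1$ can be made arbitrarily small by enlarging the constant in (3). Hence $n_0\ge N/(64c_1\gamma^2H_-^{1/2})$. Since $N\ge H_-$, for small $c_1$ we get
$$
n_0\rho^2\ge128,\qquad A_0:=\frac{M}{n_0\rho\sqrt m}\le2^{10}c_1\min\Big\{\frac\beta\varepsilon,\frac\ell L\Big\}. \tag{5}
$$

*Step 2: Informative subsets.* The devices hold at most $dM$ copies in total, so at least $M/2$ subsets have at most $2d$ holders. Select such subsets greedily so that their holder sets are disjoint. Each selection excludes at most $2dr$ subsets. We can therefore select $M/(4dr)=N/(4d^2)\ge2mn_0$ of them.

Keep $2mn_0$ selected subsets and call them *informative*. They have at most $\alpha\gamma N/8$ holders in total. Divide them into two *teams*, which serve the odd and the even blocks respectively. Divide each team into $m$ cells of size $n_0$.

*Step 3: The losses.* The following data are drawn independently for each block $j$. Let $\boldsymbol\theta_j$ be uniform on $\{\pm1\}^m$. Given $\boldsymbol\theta_j$, each subset $k$ in cell $i$ of the serving team gets an independent sign $\sigma_{kj}$ with mean $\rho\theta_{ji}$. Define $\mathbf u_j\in\mathbb R^m$ by
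$$
u_{ji}=\frac1{n_0\rho\sqrt m}\sum_{k\in\text{cell }i}\sigma_{kj}.
$$
Then $\mathbb E\|\mathbf u_j-\boldsymbol\theta_j/\sqrt m\|^2\le1/(n_0\rho^2)$. By (5), the event
$$
\mathcal E_j=\{\|\mathbf u_j-\boldsymbol\theta_j/\sqrt m\|\le1/8\}
$$
has probability at least $1/2$. We condition the data of block $j$ on $\mathcal E_j$.

Let $\mathbf U_j:\mathbb R^m\to\mathbb R^{D_0}$ be an independent, uniformly random linear isometry. For $k$ in cell $i$ of the serving team, let $\mathbf s_{kj}$ be $A_0\sigma_{kj}$ times the $i$-th column of $\mathbf U_j$. All other shares are zero. Then $\mathbf v_j=\mathbf U_j\mathbf u_j$, and Lemma 3 applies with $A=2A_0$.

The protocol is run on the losses $(L\lambda^2/L_0)f_k(\mathbf x/\lambda)$, where $\lambda=2\varepsilon L_0/(c_0L)$. Assumption 1 holds for $K=\lfloor cL\Delta/\varepsilon^2\rfloor$, and we may assume $K\ge8$. The heterogeneity is at most $CA_0\varepsilon$, and each loss is $(L+CA_0L)$-smooth. By (5) and $\ell/L\ge H_-\ge2$, Assumptions 2 and 3 hold for small $c_1$. An output that does not open block $K$ has gradient norm at least $2\varepsilon$. We suppress the scaling from now on.

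*Step 4: An idealized game.* The game has stages $1,\dots,K$. Stage $1$ begins before the first round, and $\mathbf U_1$ is disclosed to the server. Each round proceeds as follows.

- The server chooses its queries.
- If the current stage is $j$ and a query opens block $j$, then stage $j$ ends and stage $j+1$ begins. All data of block $j$, and the isometry $\mathbf U_{j+1}$, are disclosed. The game stops when stage $K$ ends.
- Let $j$ now denote the current stage. Every holder of a subset $k$ in the serving team gives a *report* in $\{\pm1\}$ about $\sigma_{kj}$. Honest holders report the truth.

Call it a *skip* if a query opens a block beyond the stage that was current when the query was chosen. As long as there is no skip, no query so far opens the current block or a later one. By Lemma 3(4), an honest device's message is then a function of the server's messages, the disclosed data and at most one sign $\sigma_{kj}$. In the real attack, a Byzantine device evaluates this same function with its report in place of that sign. Hence the server of the game can simulate the real protocol exactly until the first skip.

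Treat the output as a query in round $T+1$. An undisclosed $\mathbf U_l$ is independent of the game so far and of $\mathbf u_l$. By Chebyshev's inequality, a query opens block $l$ with probability at most $16(9/8)^2/D_0$. We choose $D_0$ so large that a skip occurs by round $T+1$ with probability at most $1/100$.

*Step 5: The attack.* In each epoch, expose the identities of the holders of informative subsets one at a time. Given the earlier ones, each is Byzantine with probability at least $(\alpha N-\alpha\gamma N/8)/N=\alpha'$. By random thinning, the adversary *marks* some Byzantine holders so that the marks of all holders are independent Bernoulli$(\alpha')$ variables.

Call a stage *fresh* if it is stage $1$, or if it is the first stage to begin within its epoch. The first $\kappa$ epochs of a fresh stage $j$, including the epoch of its first report, are *protected*. In each protected epoch, every holder in the serving team chooses one report and repeats it while the stage and the epoch last.

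For a subset $k$ in cell $i$, order these reports as $y_1,y_2,\dots$. There are at most $q$ of them. An unmarked holder tells the truth. A marked holder responsible for $y_l$ lies with probability
$$
P_{\theta_{ji}}(y_l\ne\sigma\mid\sigma=\sigma_{kj},y_1,\dots,y_{l-1})/\alpha',
$$
which is at most $1$ by Lemma 2(3). Outside the protected epochs of fresh stages, all reports are true.

At most two fresh stages are active in an epoch. They are consecutive, so they use different teams. The marks used by a fresh stage are therefore independent of the game before that stage.

*Step 6: Fresh stages are long.* Call a fresh stage *short* if it ends in a protected epoch. Condition on the game up to the beginning of a fresh stage $j$, on $\mathbf U_j$, and on the server's coins. These are independent of $\boldsymbol\theta_j$ and of the signs of block $j$.

Omit the conditioning on $\mathcal E_j$ for the moment, and generate the reports for all $\kappa$ protected epochs. Given $\boldsymbol\theta_j$, the signs and reports of different subsets are independent, and those of a subset in cell $i$ follow $P_{\theta_{ji}}$. By Lemma 2(2), the whole collection of reports is independent of $\boldsymbol\theta_j$.

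Consider the queries that the server would make in the protected epochs if the stage did not end. There are at most $\kappa\tau Q$ of them, and they too are independent of $\boldsymbol\theta_j$. On $\mathcal E_j$, a query opens block $j$ only if
$$
\langle\boldsymbol\theta_j/\sqrt m,\mathbf U_j^\top\phi(\mathbf z_j)\rangle>1/8 .
$$
By Hoeffding's inequality, this has probability at most $e^{-m/128}$. Restoring the conditioning on $\mathcal E_j$ at most doubles probabilities. A fresh stage is therefore short with probability at most
$$
2\kappa\tau Qe^{-m/128}\le1/(10\tau).
$$

*Step 7: Conclusion.* Call a stage *bad* if it is short or not fresh. At most $\tau$ stages begin within an epoch, and if two or more do, the first of them is short. So there are at most $\tau$ bad stages per short stage, and the expected number of bad stages is at most $K/10$. With probability at least $4/5$, fewer than $K/2$ stages are bad.

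Every other stage lasts more than $(\kappa-1)\tau\ge\kappa\tau/2$ rounds. If $T+1\le K\kappa\tau/4$, the output therefore fails to open block $K$ with probability at least $4/5-1/100>1/3$. Since $\kappa\ge\log H_-/(96dI)$, this proves (4).

For the first claim, let $\mathbf s_{kj}=\mathbf v_j$ for all $k$, where the $\mathbf v_j$ are independent uniform unit vectors, and let nobody lie. Then $f_k=F$. Step 4 applies with $m=1$, and at most one stage ends per round. Hence $T+1\ge K$. ∎

**Corollary 1 (Optimal trade-off).** Suppose that $M=N$, or that $\min\{\beta/\varepsilon,\ell/L\}\ge(M/N)^2$. Let $L\Delta/\varepsilon^2\ge C$, and if $\ell<\infty$ let also $L\Delta/\varepsilon^2\ge\log N$. Then
$$
T^*=\Theta\!\left(\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\log(2+H)}{dI}\Big)\right).
$$
The implied constants depend only on $\alpha$. They are universal when $H\ge C(\alpha\gamma^7)^{-6}$.

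*Proof.* Theorem 1 gives the upper bound. For $H\ge1$, the hypothesis on $M$ gives $H_-\ge\sqrt H$. If (3) holds, apply (4). If only the second condition in (3) fails, the factor in the inner parentheses is bounded by a universal constant. If the first condition fails, then $H<C(\alpha\gamma^7)^{-6}$, and that factor is bounded in terms of $\alpha$. In both cases, the first claim of Theorem 2 suffices. ∎

**Remark 1.** In the setting of [1], Corollary 1 applies to every $M\ge N$ once $\varepsilon$ is small. The attack-free complexity is $\Theta(L\Delta/\varepsilon^2)$ [17]. It is attained exactly when $d$ is at least of order $\log(\min\{N,\beta/\varepsilon\})/I$. Below this level, redundancy and rounds are exchanged one for one. In particular, no code improves the product $dT^*$ by more than a constant factor over $d=1$.

**Remark 2.** Under the hypotheses of Corollary 1, the bound (4) is tight for every $\tau$ satisfying (3), since Algorithm 1 can be run on one round of each epoch. It is suggested in [1] that non-persistent identities are the strongest form of attack. In this regime they are the weakest, because the cost grows linearly with the persistence.

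### C. Acceleration for Convex Losses

Define
$$
V(\mathbf x,\mathbf y)=\frac1n\sum_g\|\nabla\bar f_g(\mathbf x)-\nabla\bar f_g(\mathbf y)\|^2 .
$$

**Lemma 4.** Let $\delta\le1/6$ and $V=V(\mathbf x,\mathbf y)$. Given the past, $\mathrm{Diff}(\mathbf x,\mathbf y,\delta,\zeta)$ estimates $\nabla F(\mathbf x)-\nabla F(\mathbf y)$ with mean squared error at most $9\delta(V+\zeta^2)$. Its expected number of rounds is at most
$$
C\Big(1+\frac{\log(1/\delta)}{dI}\Big)\log^2(2+V/\zeta^2).
$$

*Proof.* See Appendix D. ∎

**Theorem 3 (Convergence of Algorithm 2).** Let every $f_k$ be convex and $\ell$-smooth. Let $F$ be $L$-smooth, where $L\le\ell<\infty$, with a minimizer $\mathbf x^*$ satisfying $\|\mathbf x^0-\mathbf x^*\|\le R$. Let $\varepsilon\le LR^2$ and
$$
\chi=1+\frac{\log(2+\ell/L)}{dI}.
$$
With probability at least $2/3$, Algorithm 2 stops within
$$
C\chi\sqrt{LR^2/\varepsilon}+C\frac{\log N}{dI}
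$$
rounds and $F(\mathbf y^S)-F(\mathbf x^*)\le\varepsilon$. No bound on the heterogeneity is needed.

*Proof.* Condition on $\mathbf G_0=\nabla F(\mathbf x^0)$, which has probability at least $11/12$. Put $\mathbf g^t=\nabla F(\mathbf x^t)$ and $\boldsymbol\xi_t=\hat{\mathbf g}^t-\mathbf g^t$. Define
$$
Y_u=(u+1)^2V(\mathbf x^u,\mathbf x^{u-1}),\qquad \Gamma=\sum_{u=1}^S\mathbb EY_u,\qquad Z_{t,j}=\sum_{\max\{0,\,t-2^{j+1}\}<u\le t}Y_u .
$$
For a sequence of random vectors, write $\|\mathbf e\|_*^2=\sum_{t=0}^S(t+1)^2\,\mathbb E\|\mathbf e_t\|^2$.

*Step 1: The estimator is unbiased.* Define $\hat{\mathbf G}_{t,j}$ for all $j$ by the run in which every coin of iteration $t$ says "continue". The adversary does not see future coins. Given the past, this sequence is therefore independent of $J$, and $\Pr(J\ge j)=2^{-j}$.

Let $\mathbf e_{t,j}=\hat{\mathbf G}_{t,j}-\mathbf g^t$. For $2^j>t$ we have $[t]_j=0$, so Lemma 4 shows that $\mathbf e_{t,j}\to0$ geometrically in conditional mean square. Taking expectations term by term and telescoping shows that $\boldsymbol\xi_t$ has conditional mean zero. Minkowski's inequality gives
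$$
\|\boldsymbol\xi\|_*\le3\sum_{j\ge0}2^{j/2}\|\mathbf e_{\cdot,j}\|_* . \tag{6}
$$

*Step 2: Its variance.* Unrolling the stored vectors gives
$$
\mathbf e_{t,j}=\mathbf e'_{t,j}+\sum_{i\ge j}\mathbf e''_{t,i}.
$$
Here $\mathbf e'_{t,j}$ is the error of the level-$j$ call in line 3. If the binary digit of $t$ with value $2^i$ is one, then $\mathbf e''_{t,i}$ is the error of the call that defined $\mathbf G_{[t]_i}$. Otherwise $\mathbf e''_{t,i}=\mathbf 0$.

Each such call of level $j$ has the form $\mathrm{Diff}(\mathbf x^b,\mathbf x^a,\delta_j,\zeta_b)$ with $t-2^{j+1}<a\le b\le t$. For $a\le u\le t$ we have $t+1\le2^{j+1}(u+1)$. With the Cauchy–Schwarz inequality, this gives
$$
(t+1)^2V(\mathbf x^b,\mathbf x^a)\le8^{j+1}Z_{t,j},\qquad(t+1)^2\zeta_b^2\le4^{j+1}\zeta^2. \tag{7}
$$
Also $\sum_t\mathbb EZ_{t,j}\le2^{j+1}\Gamma$ and $(S+1)\zeta^2=\ell LR^2$. By Lemma 4, both $\|\mathbf e'_{\cdot,j}\|_*^2$ and $\|\mathbf e''_{\cdot,j}\|_*^2$ are at most $144\,\delta_0\,16^{-j}(\Gamma+\ell LR^2)$. Substituting into (6) gives
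$$
\|\boldsymbol\xi\|_*^2\le C_1\delta_0(\Gamma+\ell LR^2), \tag{8}
$$
where $C_1$ is universal and does not depend on $\delta_0$. The same estimate up to time $t$ involves only $\mathbf x^0,\dots,\mathbf x^t$. By induction, all second moments are finite.

*Step 3: Absorbing the variance.* Let
$$
\Phi_t=B_t\big(F(\mathbf y^t)-F(\mathbf x^*)\big)+\tfrac12\|\mathbf w^t-\mathbf x^*\|^2,\qquad D_t=F(\mathbf y^{t-1})-F(\mathbf x^t)-\langle\mathbf g^t,\mathbf y^{t-1}-\mathbf x^t\rangle .
$$
Line 1 gives $b_t(\mathbf w^{t-1}-\mathbf x^t)=B_{t-1}(\mathbf x^t-\mathbf y^{t-1})$. By convexity,
$$
b_t\langle\mathbf g^t,\mathbf w^{t-1}-\mathbf x^*\rangle\ge b_t\big(F(\mathbf x^t)-F(\mathbf x^*)\big)+B_{t-1}\big(F(\mathbf x^t)-F(\mathbf y^{t-1})+D_t\big).
$$
Smoothness and unbiasedness give
$$
\mathbb EF(\mathbf y^t)\le\mathbb EF(\mathbf x^t)-h\mathbb E\|\mathbf g^t\|^2+\tfrac h4\mathbb E\|\hat{\mathbf g}^t\|^2 .
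$$
Expand $\|\mathbf w^t-\mathbf x^*\|^2$, and use $b_t^2\le hB_t$ and $\mathbb E\|\mathbf g^t\|^2=\mathbb E\|\hat{\mathbf g}^t\|^2-\mathbb E\|\boldsymbol\xi_t\|^2$. We obtain
$$
\mathbb E\Phi_t-\mathbb E\Phi_{t-1}\le-B_{t-1}\mathbb ED_t-\tfrac{h}{4}B_t\mathbb E\|\hat{\mathbf g}^t\|^2+hB_t\mathbb E\|\boldsymbol\xi_t\|^2. \tag{9}
$$

A convex $\ell$-smooth function $f$ satisfies [24, Thm. 2.1.5]
$$
\|\nabla f(\mathbf x)-\nabla f(\mathbf y)\|^2\le2\ell\big(f(\mathbf y)-f(\mathbf x)-\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle\big).
$$
Averaging this over the groups gives $V(\mathbf x^t,\mathbf y^{t-1})\le2\ell D_t$ and $V(\mathbf x,\mathbf y)\le\ell L\|\mathbf x-\mathbf y\|^2$. Hence
$$
V(\mathbf x^t,\mathbf x^{t-1})\le4\ell\big(D_t+\tfrac h4\|\hat{\mathbf g}^{t-1}\|^2\big).
$$
Sum (9), using $B_{t-1}\ge h(t+1)^2/8$ for $t\ge1$ and $B_t\le h(t+1)^2/2$. By (8) and the choice of $\delta_0$,
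$$
\mathbb E\Phi_S+\frac{h\Gamma}{32\ell}\le\frac{R^2}2+\frac{h^2}2\|\boldsymbol\xi\|_*^2\le\frac{R^2}2+\frac h{64\ell}(\Gamma+\ell LR^2).
$$
It follows that $\mathbb E\Phi_S\le R^2$ and $\Gamma\le128(S+1)\zeta^2$. In particular,
$$
\mathbb EF(\mathbf y^S)-F(\mathbf x^*)\le8LR^2/S^2\le\varepsilon/8 .
$$

*Step 4: The number of rounds.* By Lemma 4 and (7), a call of level $j$ at time $t$ has conditional expected cost at most
$$
C\chi(j+1)^3\Big(1+\frac{Z_{t,j}}{2^{j+1}\zeta^2}\Big).
$$
Line 3 makes this call with probability $2^{-j}$, independently of $Z_{t,j}$. Line 2 makes it at no more than $2^{-j}S$ times, and the windows defining $Z_{t,j}$ at these times are disjoint. The total expected cost of level $j$ is thus at most $C\chi(j+1)^32^{-j}(S+1+\Gamma/\zeta^2)$. The sum over $j$ is at most $C\chi S$.

By Markov's inequality, the accuracy bound and the round bound each fail with probability at most $1/8$. Together with the initialization, the failure probability is at most $1/3$. ∎

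**Remark 3.** For fixed $\alpha$ and $\ell/L$, and with $d=1$, Theorem 3 gives $O(\sqrt{LR^2/\varepsilon}+\log N)$ rounds. The first term is necessary even without attacks [25].

## V. Conclusions

We determined the trade-off between redundancy and rounds for non-convex DL under randomly changing Byzantine identities. The attack slows training by a factor of order $1+\log(2+H)/(dI)$, and no gradient code does better than repetition with voting and clipping. When the individual losses are about as smooth as their average, no redundancy is needed, even for the accelerated convex rate.

The lower bound concerns worst-case, high-dimensional losses and an allocation fixed before training, as in [1]. It does not cover servers that compute gradients themselves, or that store all data on every device and reassign the tasks in each round, as in [13]. We have also not shown that the factor $\log(2+\ell/L)$ is necessary for convex losses.

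## Appendix A: Proof of Lemma 1

Let $X$ be the number of Byzantine members of a group in one round. Any set $\mathcal S$ of devices is entirely Byzantine with probability at most $\alpha^{|\mathcal S|}$. For $\lambda\ge1$, summing over the subsets of the group gives
$$
\mathbb E\lambda^X=\sum_{\mathcal S}(\lambda-1)^{|\mathcal S|}\Pr(\mathcal S\subseteq\mathcal B^t)\le(1-\alpha+\alpha\lambda)^d .
$$
A vote over $\kappa$ rounds can be wrong only if at least $d\kappa/2$ of its messages are Byzantine. Take $\lambda=(1-\alpha)/\alpha$. By independence across rounds and Markov's inequality, this has probability at most $(4\alpha(1-\alpha))^{d\kappa/2}=e^{-d\kappa I}\le p$. ∎

## Appendix B: Proof of Lemma 2

Let $\nu=\gamma/8$ and $a=\alpha(1-4\nu)$. Let $\pi_\sigma$ be the law of $q$ independent copies of $\sigma$, each flipped with probability $a$. Define
$$
P_\theta(\sigma,\mathbf y)=\tfrac12\big[\pi_\sigma(\mathbf y)+\theta\sigma\nu\min\{\pi_+(\mathbf y),\pi_-(\mathbf y)\}\big].
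$$
This is nonnegative, and its sum over $\sigma$ is $(\pi_+(\mathbf y)+\pi_-(\mathbf y))/2$. So it is a probability law, and (2) of the lemma holds.

The ratio of $P_\theta(\sigma,\mathbf y)$ to $\pi_\sigma(\mathbf y)/2$ lies in $[1-\nu,1+\nu]$. By summation, the same holds for every prefix of $\mathbf y$. The conditional probability in part (3) is therefore at most $a(1+\nu)/(1-\nu)$. This is at most $\alpha(1-\nu)=\alpha'$, because $(1-4\nu)(1+\nu)\le(1-\nu)^2$.

Part (1) holds with $\rho=\nu\sum_{\mathbf y}\min\{\pi_+,\pi_-\}$. By the Cauchy–Schwarz inequality,
$$
\sum_{\mathbf y}\min\{\pi_+,\pi_-\}\ge\frac12\Big(\sum_{\mathbf y}\sqrt{\pi_+\pi_-}\Big)^2=\frac12\big(4a(1-a)\big)^q .
$$
It remains to check that $4a(1-a)\ge(1-\gamma^2)^3=e^{-6I}$. If $\gamma\le1/2$, then
$$
4a(1-a)=1-(1+\alpha)^2\gamma^2\ge1-\tfrac94\gamma^2\ge(1-\gamma^2)^3 .
$$
If $\gamma>1/2$, then $4a(1-a)\ge(1-\gamma/2)(1-\gamma^2)\ge(1-\gamma^2)^2$. ∎

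## Appendix C: Proof of Lemma 3

Write $\omega=\sqrt{1+\|\mathbf z\|^2}$. The gradient of $\langle\mathbf v,\phi(\mathbf z)\rangle$ is $(\mathbf v-\langle\mathbf v,\phi\rangle\phi)/\omega$, which has norm at most $\|\mathbf v\|$. Differentiating again shows that its Hessian has norm at most $6\|\mathbf v\|$. Put
$$
\Lambda=1+4\max\psi',\qquad\omega_0=2\sqrt\Lambda,\qquad\eta=1/(2\omega_0^2).
$$

*Part 1.* The Hessian of $F$ is block tridiagonal with uniformly bounded blocks. Also $F(\mathbf 0)\le0$ and $F\ge-4K$.

*Part 2.* Let $j$ be the first index with $a_j<1/2$, so that $\psi_{j-1}=1$. Dropping the index $j$, the gradient of $F$ in this block is
$$
\mathbf G=\eta\omega\phi-\frac\lambda\omega(\mathbf v-a\phi).
$$
Here $\lambda=1+\psi'(a_j)(2+a_{j+1})\in[1,\Lambda]$ if $j<K$, and $\lambda=1$ if $j=K$. Consequently,
$$
\langle\mathbf G,\phi\rangle=\eta\omega\|\phi\|^2-\frac{\lambda a}{\omega^3},\qquad\langle\mathbf G,\mathbf v\rangle=\eta\omega a-\frac\lambda\omega(\|\mathbf v\|^2-a^2).
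$$
There are three cases.

- If $\omega\ge\omega_0$, then $\|\phi\|^2\ge3/4$, and $\langle\mathbf G,\phi\rangle\ge\frac3{8\omega_0}-\frac{\Lambda}{2\omega_0^3}=\frac1{4\omega_0}$.
- If $\omega<\omega_0$ and $|a|<1/2$, then $\|\mathbf v\|^2-a^2>1/2$, and $\langle\mathbf G,\mathbf v\rangle\le-\frac1{4\omega_0}$.
- If $a\le-1/2$, then $\langle\mathbf G,\mathbf v\rangle\le-\eta/2$.

In each case, $\|\mathbf G\|\ge c_0:=\eta/3$.

*Part 3.* Let $\mu_j=\langle\mathbf s_{kj}-\mathbf v_j,\phi(\mathbf z_j)\rangle$ and $\mu_{K+1}=0$. Then $|\mu_j|\le A$, and the gradient and Hessian of $\mu_j$ have norm at most $6A$. We must bound the derivatives of $P=\sum_jw_j\mu_j$ independently of $K$.

Consider independent trials $l=0,\dots,K$ with success probabilities $\psi_l$. Then $w_j$ is the probability that the last success is trial $j-1$. So $P$ is the expectation of $\mu_{J+1}$, where $J$ is the last success. For $l<l'$, define
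$$
\Pi_l=\prod_{i>l}(1-\psi_i),\qquad\Pi_{l,l'}=\prod_{i>l,\ i\ne l'}(1-\psi_i).
$$
Considering the last success, and the last two successes, gives
$$
\sum_jw_j\le1,\qquad\sum_l\psi_l\Pi_l\le1,\qquad\sum_{0\le l<l'}\psi_l\psi_{l'}\Pi_{l,l'}\le1. \tag{10}
$$

As a polynomial, $P$ is affine in each $\psi_l$ and linear in $(\mu_j)$. Trial $l$ matters only if all later trials fail. Hence
$$
|\partial_{\psi_l}P|\le2A\Pi_l,\qquad|\partial_{\psi_l}\partial_{\psi_{l'}}P|\le2A\Pi_{l,l'},\qquad\partial_{\mu_j}P=w_j .
$$
Moreover, $\partial_{\psi_l}w_j$ equals $\Pi_l$ for $l=j-1$, equals $-\psi_{j-1}\Pi_{j-1,l}$ for $l\ge j$, and is zero otherwise. Since $\psi\ge0$ and $\psi''$ is bounded, $(\psi')^2\le2\|\psi''\|_\infty\psi$. Thus $\|\nabla\psi_l\|^2\le C\psi_l$.

Block $l$ of $\nabla P$ is $\partial_{\psi_l}P\,\nabla\psi_l+w_l\nabla\mu_l$. By (10), $\|\nabla P\|^2\le CA^2$.

The Hessian of $P$ has a block-diagonal part, with blocks $\partial_{\psi_l}P\,\nabla^2\psi_l+w_l\nabla^2\mu_l$ of norm at most $CA$. The rest consists of the blocks $\partial_{\psi_l}\partial_{\psi_{l'}}P\,\nabla\psi_l\nabla\psi_{l'}^\top$ and $\partial_{\psi_l}w_j\,\nabla\psi_l\nabla\mu_j^\top$, and their transposes. By (10), its squared Frobenius norm is at most
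$$
CA^2\Big(\sum_l\psi_l\Pi_l+\sum_{0\le l<l'}\psi_l\psi_{l'}\Pi_{l,l'}\Big)\le CA^2 .
$$

*Part 4.* At such a point, $\psi_l=0$ and $\nabla\psi_l=\mathbf 0$ for all $l\ge j$. We may therefore replace these functions by zero in (2) without changing $f_k(\mathbf x)$ or $\nabla f_k(\mathbf x)$. The terms of index greater than $j$ vanish. The terms of index less than $j$ involve only blocks before $j$. The two terms of index $j$ add up to $-\psi_{j-1}(2+\langle\mathbf s_{kj},\phi(\mathbf z_j)\rangle)$, in which $\mathbf v_j$ has cancelled. ∎

## Appendix D: Proof of Lemma 4

Let $\mathbf d_g=\nabla\bar f_g(\mathbf x)-\nabla\bar f_g(\mathbf y)$. Call a pass *good* if at most $\delta n$ of its differences are wrong. By Lemma 1 and Markov's inequality, pass $i$ fails to be good with conditional probability at most $\delta8^{-i}$.

In a good pass, let $\mathcal W$ be the set of wrong differences and $\mathcal Z$ the set of zeroed ones. Then $|\mathcal W\setminus\mathcal Z|\le|\mathcal Z\setminus\mathcal W|$. Each retained wrong vector is no longer than any $\mathbf d_g$ with $g\in\mathcal Z\setminus\mathcal W$. The error of the pass is therefore at most
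$$
\frac1n\Big(\sum_{g\in\mathcal Z\setminus\mathcal W}\|\mathbf d_g\|+\sum_{g\in\mathcal Z\cup\mathcal W}\|\mathbf d_g\|\Big)\le(1+\sqrt2)\sqrt{\delta V}\le\sqrt{6\delta V}.
$$
Any value returned in pass $i$ has error at most $2^i\zeta+\sqrt V$. Hence the mean squared error is at most
$$
6\delta V+\sum_{i\ge0}\delta8^{-i}(2\cdot4^i\zeta^2+2V)\le9\delta(V+\zeta^2).
$$

A good pass produces a vector of norm at most $2\sqrt V$. So each pass with $2^i\zeta\ge2\sqrt V$ returns with conditional probability at least $5/6$. Pass $i$ takes at most $C(i+1)(1+\log(1/\delta)/(dI))$ rounds. Summing over the passes gives the stated cost. ∎

## References

[1] C. Li, M. Xiao, and M. Skoglund, "Coded robust aggregation for distributed learning under Byzantine attacks," arXiv:2506.01989, 2025.

[2] P. Blanchard, E. M. El Mhamdi, R. Guerraoui, and J. Stainer, "Machine learning with adversaries: Byzantine tolerant gradient descent," *NeurIPS*, 2017.

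[3] S. P. Karimireddy, L. He, and M. Jaggi, "Learning from history for Byzantine robust optimization," *ICML*, 2021.

[4] S. P. Karimireddy, L. He, and M. Jaggi, "Byzantine-robust learning on heterogeneous datasets via bucketing," *ICLR*, 2022.

[5] Y. Allouah *et al.*, "Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity," *AISTATS*, 2023.

[6] Q. Shi, J. Peng, K. Yuan, X. Wang, and Q. Ling, "Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity," arXiv:2503.16337, 2025.

[7] R. Gaucher, A. Dieuleveut, and H. Hendrikx, "From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity," arXiv:2602.03329, 2026.

[8] R. Dorfman, N. Yehya, and K. Y. Levy, "Dynamic Byzantine-robust learning: Adapting to switching Byzantine workers," *ICML*, 2024.

[9] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," *ICML*, 2017.

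[10] L. Chen, H. Wang, Z. Charles, and D. Papailiopoulos, "DRACO: Byzantine-resilient distributed training via redundant gradients," *ICML*, 2018.

[11] S. Rajput, H. Wang, Z. Charles, and D. Papailiopoulos, "DETOX: A redundancy-based framework for faster and more robust gradient aggregation," *NeurIPS*, 2019.

[12] R. Bitar, M. Wootters, and S. El Rouayheb, "Stochastic gradient coding for straggler mitigation in distributed learning," *IEEE J. Sel. Areas Inf. Theory*, 2020.

[13] C. Li, Y. Allouah, R. Guerraoui, M. Skoglund, and M. Xiao, "Byzantine-robust and communication-efficient distributed training: Compressive and cyclic gradient coding," arXiv:2603.28780, 2026.

[14] S. Wang, J. Liu, and N. Shroff, "Fundamental limits of approximate gradient coding," arXiv:1901.08166, 2019.

[15] S. Rajagopalan and L. Schulman, "A coding theorem for distributed computation," *STOC*, 1994.

[16] M. Braverman, K. Efremenko, R. Gelles, and B. Haeupler, "Constant-rate coding for multiparty interactive communication is impossible," *STOC*, 2016.

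[17] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[18] Y. Arjevani *et al.*, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[19] S. Khirirat *et al.*, "Clip21: Error feedback for gradient clipping," arXiv:2305.18929, 2023.

[20] N. Gupta and N. H. Vaidya, "Fault-tolerance in distributed optimization: The case of redundancy," *PODC*, 2020.

[21] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, 2015.

[22] H. Asi, V. Feldman, T. Koren, and K. Talwar, "Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry," *ICML*, 2021.

[23] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," *STOC*, 2017.

[24] Y. Nesterov, *Lectures on Convex Optimization*, 2nd ed. Springer, 2018.

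[25] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.
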